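# A Sharp Threshold for Spurious Eigenvalues in Koopman Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman operator estimators return many eigenvalues, and only some of them belong to the dynamics. We determine which ones can be trusted for Extended Dynamic Mode Decomposition (EDMD), principal component regression, kernel ridge regression and general linear smoothers. The data are one trajectory of a stochastic system with a smooth positive transition density. The operator need not be normal, and the rank $r$ of the estimator may be proportional to the trajectory length $n$. We identify a noise radius $\rho=O(\sqrt{r/n})$. Outside it, the estimated spectrum is asymptotically the Koopman spectrum, with no bias and the right multiplicities, together with a bounded number of computable "echoes". For EDMD with flat leverage, $\rho=\sqrt{r/n}$. If any positive fraction of the features is white noise, spurious eigenvalues fill this whole disc according to a universal law, so the radius is exact. In particular, $n/r\to\infty$ suffices for spectral consistency, with no logarithmic factor, coherence bound or source condition, and this scaling cannot be relaxed.

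## 1 Introduction

The eigenvalues of the Koopman operator give the time scales and frequencies of a dynamical system. Estimating them is a main purpose of EDMD [3] and its kernel versions [2]. These estimators also produce eigenvalues unrelated to the system. A user therefore needs to know which eigenvalues are genuine, and how much data a given dictionary requires.

Korda and Mezić [4] studied EDMD when first the sample size and then the dictionary size tend to infinity. Kostic, Lounici, Novelli and Pontil [1] proved non-asymptotic spectral bounds for low-rank estimators of self-adjoint operators, under a regularity condition linking the operator to the kernel. They traced spuriousness to the product of the operator norm error and a metric distortion, and left non-normal operators and misspecified spectral estimation open. Recent error bounds cover trajectories [6] and general dictionaries [5]. The latter require $n\gtrsim\kappa\log r$, where $\kappa\ge r$ is the coherence of the dictionary. Residuals [7] and, for a fixed dictionary, sampling pseudospectra [8] provide a posteriori tests. To our knowledge, no existing result separates genuine from spurious eigenvalues for general dictionaries when $r$ is comparable to $n$.

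We do so by studying the characteristic polynomial of the estimator instead of its error in norm. The closest earlier result is due to Bordenave, Qiu and Zhang [9]. They bound the second eigenvalue of a uniform permutation times a fixed sparse bistochastic matrix, in terms of its normalized Hilbert–Schmidt norm and its largest entries. In our problem the matrix is signed, possibly dense, and depends on the data. The permutation is the time order of a Markov chain, and its non-uniformity is the signal. Unbiased outliers are known for non-Hermitian models with independent entries [13, 14].

**Contributions and Organization.** **i)** We describe the entire estimated spectrum outside the noise disc (Theorem 1). **ii)** We deduce spectral consistency whenever the estimator has $o(n)$ degrees of freedom (Corollary 1). **iii)** We find the law of the spurious eigenvalues inside the disc, which shows that the radius is attained (Theorem 2).

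Section 2 introduces the estimators and Section 3 previews the results. Section 4 explains the method, and Sections 5 and 6 state the theorems. Full proofs are in the Supplementary Material.

## 2 Background

**Dynamical Systems and Koopman Operator.** Let $(X_t)$ be a stationary Markov chain on $\mathcal X$ with invariant law $\pi$. Its Koopman operator on $L^2_\pi(\mathcal X)$ is $A_\pi f(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$. We assume throughout:

**(ST)** *Smooth transitions.* The transition kernel is $p(x,y)\pi(dy)$ with $p(x,y)=p_0(\xi(x),\xi(y))$, where $\xi:\mathcal X\to[0,1]^d$ is measurable and $p_0\in C^\infty(\mathbb R^{2d})$ is positive.

Then $A_\pi$ is compact. We write $\mu_j$ for its nonzero eigenvalues, repeated by algebraic multiplicity. A *box* is the preimage under $\xi$ of a product of intervals.

**Example 1.** Condition (ST) holds for smooth elliptic diffusions on a closed connected manifold sampled at a fixed lag. This includes overdamped Langevin dynamics on a torus, with or without non-reversible forcing. It also holds for smooth torus maps with Gaussian noise. It is preserved when coordinates that are resampled independently at each step are appended to the state.

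**Linear Smoothers.** We observe $X_1,\dots,X_n$ and read time modulo $n$. We consider estimators
$$\widehat Gf=\sum_{s=1}^n f(X_{s+1})\,w_s ,$$
where the weights $w_s:\mathcal X\to\mathbb R$ depend on the data. We require that permuting $X_1,\dots,X_{n-1}$ permutes $w_1,\dots,w_{n-1}$ in the same way and leaves $w_n$ unchanged. Put
$$W_{ts}=w_s(X_t),\qquad h_t=\sum_sW_{ts}^2,\qquad M=\Pi W,$$
where $(\Pi v)_t=v_{t+1}$. The nonzero eigenvalues $\widehat\lambda_i$ of $\widehat G$ are those of the $n\times n$ matrix $M$.

**Three Important Estimators.** Let $\phi$ be a feature map. Let $(\lambda_j,e_j)$ be the nonzero eigenpairs of $\Sigma=\sum_{s<n}\phi(X_s)\otimes\phi(X_s)$ in decreasing order, chosen as a function of $\Sigma$. Set $w_n=0$ and
$$w_s(x)=\sum_{j\le r}\frac{\langle\phi(x),e_j\rangle\langle e_j,\phi(X_s)\rangle}{\lambda_j+n\gamma},\qquad s<n. \tag{1}$$
This is principal component regression (PCR). Taking $r=\infty$ gives kernel ridge regression (KRR). Taking $\gamma=0$ and a dictionary $\phi:\mathcal X\to\mathbb R^r$, which may depend on $n$, gives EDMD.

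The *closed* version of each estimator also uses the pair $(X_n,X_1)$, so that $s<n$ becomes $s\le n$. For closed EDMD, $W$ is an orthogonal projection and $h_t=W_{tt}$ is the leverage of $X_t$.

## 3 The Problem and Main Result in a Nutshell

We compare $\{\widehat\lambda_i\}$ with $\{\mu_j\}$ in both directions: no Koopman eigenvalue should be missed and none should be invented. Consider closed EDMD with dictionaries that become dense in $L^2_\pi$, and let $r/n\to c<1$.

* For any such dictionaries, every Koopman eigenvalue with $|\mu_j|^2>c\|p\|_\infty$ is estimated consistently.
* If the leverages are asymptotically equal, the condition improves to $|\mu_j|^2>c$.
* If, in addition, a positive fraction of the features is white noise, the spurious eigenvalues have the limiting law
$$\nu_c(d\lambda)=\frac{1-c}{\pi c\,(1-|\lambda|^2)^2}\,\mathbf 1\{|\lambda|\le\sqrt c\}\,d^2\lambda , \tag{2}$$
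whatever the dynamics.

A few spurious eigenvalues can lie outside the disc, and they have an explicit form. A *loop* $\omega$ is a list of distinct times $(t_1,\dots,t_k)$, taken up to cyclic rotation, of length $|\omega|=k\le\log n$. Its weight is
$$M_\omega=M_{t_1t_2}M_{t_2t_3}\cdots M_{t_kt_1}.$$
The *echoes* are the roots of the equations $\lambda^{|\omega|}=M_\omega$, collected over all loops with multiplicity.

**Example 2.** Let the dictionary consist of the indicators of a partition. Suppose that one part contains exactly the two points $X_t$ and $X_{t+k}$, and that each state visited in between is alone in its part. The loop $(t,\dots,t+k-1)$ then has weight $1/2$. Its echoes form a regular $k$-gon of radius $2^{-1/k}$, which looks like a slowly decaying oscillation.

## 4 Approach

The matrix $W$ depends on the set of visited states, while $\Pi$ records the order of the visits. We condition on the set and use the randomness of the order.

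Suppose first that $\Pi$ is a uniform permutation matrix, and put $Q=\mathbb E\Pi$. The $k$-th coefficient of $\det(I-z(\Pi-Q)W)$ is then a matrix coefficient of an irreducible representation of the symmetric group. By Schur orthogonality its second moment is at most $\|\Lambda^kW\|_{\rm HS}^2/\binom{n-1}{k}$, where $\Lambda^k$ is the $k$-th exterior power. For $k\ll n$ this is at most about $(\|W\|_{\rm HS}^2/n)^k$, which suggests the radius $\sqrt{r/n}$. Controlling eigenvalues through tightness of the characteristic polynomial is an idea of Bordenave, Chafaï and García-Zelada [10]. Factors indexed by short cycles appear in [11, 12].

The actual time order is not uniform, and it forms a single cycle. We handle non-uniformity by attaching hidden labels to the transitions, so that transitions with equal labels can be rewired without changing the likelihood. This is a form of Markov exchangeability [17]. We handle the cycle constraint by also recording a slow periodic clock, which hides the constraint from all polynomials of degree $O(\log^2n)$.

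The mean of $\Pi$ under rewiring is a matrix $Q=UV^\top$ of rank $n^{o(1)}$. With $M_0=(\Pi-Q)W$ we have
$$\det(I-zM)=\underbrace{\det(I-zM_0)}_{\text{noise}}\ \underbrace{\det\big(I-zV^\top W(I-zM_0)^{-1}U\big)}_{\text{signal}} . \tag{3}$$
For $|z|<1/\rho$, the first factor accounts for the echoes and the second for the Koopman eigenvalues.

## 5 Controlling the Spurious Eigenvalues

We use the following assumptions. All limits are in probability as $n\to\infty$.

**(BW)** *Bounded weights.* $\|W\|=O_{\mathbb P}(1)$.

**(CD)** *Complete dictionary.* For all boxes $E,F$,
$$\frac1n\sum_{t,s}\mathbf 1_E(X_t)W_{ts}\mathbf 1_F(X_s)\to\pi(E\cap F).$$

**(DF)** *Degrees of freedom.* For some $\rho\ge0$,
$$\sup_x\frac1n\sum_tp(x,X_t)h_t\le\rho^2+o_{\mathbb P}(1).$$

For the closed estimators (1), condition (BW) always holds. For the usual ones it only asks that the single number $h_n$ be $O_{\mathbb P}(1)$. Given (BW), condition (CD) holds for EDMD whenever the dictionaries approximate box indicators in $L^2_\pi$, at any speed (Appendix D). Condition (DF) then holds with $\rho^2=\|p\|_\infty\limsup r/n$. For closed EDMD it holds with $\rho^2=c$ under the following condition, because $n^{-1}\sum_tp(x,X_t)\to1$ uniformly in $x$.

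**(FL)** *Flat leverage.* $n^{-1}\sum_t(W_{tt}-c)^2\to0$ for some $c\in(0,1)$.

**Theorem 1.** *Let (ST), (BW), (CD) and (DF) hold. For every continuous $\psi:\mathbb C\to\mathbb R$ vanishing on a neighbourhood of the disc $\{|\lambda|\le\rho\}$,*
$$\sum_i\psi(\widehat\lambda_i)-\sum_j\psi(\mu_j)-\sum_{\lambda\ {\rm echo}}\psi(\lambda)\longrightarrow0\quad\text{in probability}. \tag{4}$$
*For every $\rho'>\rho$, the number of echoes of modulus above $\rho'$ is $O_{\mathbb P}(1)$. This number is zero with probability tending to one if*
$$\frac1n\sum_{s\ne t}W_{ts}^4\to0\qquad\text{or}\qquad\max_{s,t}|W_{ts}|\le\rho+o_{\mathbb P}(1). \tag{5}$$

*Proof Sketch.* Schur orthogonality bounds the first $\log^2n$ coefficients of the noise factor in (3), and those of the adjugate of $I-zM_0$. These coefficients suffice to control the resolvent of $M_0$. An expansion of $\operatorname{tr}M_0^k$ identifies the zeros of the noise factor with the reciprocals of the echoes (Appendix B). The signal factor is close to $\det(I-zV^\top WU)$. The diagonal of $W$ makes a contribution of order one to this matrix, but the Markov property prevents it from moving the eigenvalues outside the disc (Appendix C). Appendix D combines the two parts. ∎

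The theorem needs neither normality nor diagonalizability of $A_\pi$. It also does not require the eigenfunctions to lie in the hypothesis space.

## 6 Spectral Consistency and Sharpness

Call an estimator *spectrally consistent* if $\sum_i\psi(\widehat\lambda_i)\to\sum_j\psi(\mu_j)$ in probability for every continuous $\psi$ vanishing near $0$. Then every nonzero Koopman eigenvalue is recovered with its multiplicity, and all other estimated eigenvalues tend to zero.

**Corollary 1.** *Under (ST), the following estimators are spectrally consistent, in both their usual and closed versions.*

* *(a) EDMD with any dictionaries of size $r=o(n)$ whose spans approximate every box indicator in $L^2_\pi$.*
* *(b) PCR with a fixed bounded kernel whose reproducing kernel Hilbert space $\mathcal H$ is dense in $L^2_\pi$, when $r\to\infty$, $r=o(n)$ and $0\le\gamma\to0$.*
* *(c) KRR with such a kernel, when $\gamma\to0$ and $\liminf n\gamma>0$.*

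Part (b) shows that the fixed-rank bias of PCR found in [1] disappears for every diverging sublinear rank. We now show that a linear rank is too large.

**Theorem 2.** *Consider closed EDMD under (ST) and (FL). Let $\Pi_W$ be the compression of $\Pi$ to the range of $W$, that is, the EDMD matrix in an empirically orthonormal basis.*

* *(a) For every $|\lambda|\le\sqrt c$, the smallest singular value of $\Pi_W-\lambda$ tends to zero in probability.*
* *(b) Suppose that, for some $\delta_0>0$, at least $\delta_0n$ features take i.i.d. standard normal values along the trajectory, independently of the other features. Then the empirical eigenvalue distribution of $\Pi_W$ converges weakly in probability to $\nu_c$.*

*Proof Sketch.* Rewiring shows that $\Pi$ and $W$ are asymptotically free. This gives (a) and an upper bound on $\log|\det(\Pi_W-\lambda)|$. A few well-chosen extra features would attain that bound, and Gaussian features do almost as well (Appendix E). ∎

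The law $\nu_c$ is that of truncated Haar unitary matrices [15]. When $1/c$ is an integer it is the rescaled oriented Kesten–McKay law, recently established for random regular digraphs by He and Huang [16]. Our use of Gaussian features is in the spirit of Śniady's regularization [18].

**Example 3 (The exact threshold).** Take a dictionary as in Corollary 1(a), consisting of functions of $\xi$. Append $\lfloor cn\rfloor$ white-noise coordinates and mix all features by any invertible matrix. For closed EDMD, $W$ is a uniformly random projection of rank $\lfloor cn\rfloor$ plus a projection of rank $o(n)$. Hence (CD), (FL) and the first condition in (5) hold. If $|\mu_j|^2>c$, a small neighbourhood of $\mu_j$ contains exactly as many estimated eigenvalues as the multiplicity of $\mu_j$, with probability tending to one. If $|\mu_j|^2\le c$, every neighbourhood of $\mu_j$ contains order $n$ of them.

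## 7 Conclusion

The location of spurious eigenvalues is governed by the estimator's degrees of freedom per sample. Outside the corresponding disc, linear smoothers recover the Koopman spectrum without bias, up to explicit echoes, even when order $n$ spurious eigenvalues lie inside it.

The results have limitations. They are asymptotic and give no rates. Assumption (ST) excludes deterministic systems and Langevin dynamics on all of $\mathbb R^d$. Reduced rank regression is not covered, because its weights depend on the time order. For uneven leverage, $\rho$ is only an upper bound on the noise radius. Finally, the threshold is sharp for EDMD, and we do not claim that no other method can do better.

# Supplementary Material

Appendix A constructs the rewiring. Appendices B and C treat the two factors in (3). Appendix D proves Theorem 1 and Corollary 1, and Appendix E proves Theorem 2.

Fix $C_0\ge1$, radii $\rho<\rho_1<\rho_2$, and a small $\varepsilon>0$. The constants in $C$ and $O(\varepsilon)$ never depend on $\varepsilon$ or $n$. The terms $C_\varepsilon$, $o(1)$ and $n^{o(1)}$ may depend on $\varepsilon$. Matrix errors are in operator norm. Put $K=\lceil\log^2n\rceil$ and $L=\lceil\log^4n\rceil$.

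## A Rewiring the Trajectory

**Labels.** Cut $[0,1]^d$ into equal cubes of side $\delta$. Their preimages of positive mass are the *cells* $E_1,\dots,E_m$. On $E_b\times E_{b'}$ write $p=p_{bb'}(1+g)$, where $p_{bb'}$ is the value of $p_0$ at the two centres. After rescaling the cubes to unit size and applying a fixed cutoff, each $C^k$ norm of $g$ is $O(\delta)$. Its Fourier series therefore reads
$$g(x,y)=\sum_j\zeta_jf_j(x)g_j(y),$$
with real $|f_j|,|g_j|\le1$ and $\zeta_j\ge0$ decaying faster than any power. Choose $\delta$ so that $\sum_j\zeta_j\le\varepsilon^2/2$, and $R=n^{o(1)}$ so that $\sum_{j>R}\zeta_j\le n^{-2}$. Set
$$\theta_j=\frac{\zeta_j}{\varepsilon^2}+\frac1R\Big(1-\sum_{i\le R}\frac{\zeta_i}{\varepsilon^2}\Big)\ge\frac1{2R},\qquad\varepsilon_j=\sqrt{\zeta_j/\theta_j}\le\varepsilon .$$
Then
$$1+\sum_{j\le R}\zeta_jf_j(x)g_j(y)=\sum_{j\le R}\sum_\pm\frac{\theta_j}2\,(1\pm\varepsilon_jf_j(x))(1\pm\varepsilon_jg_j(y)).$$
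A *label* is a tuple $a=(b,b',j,\pm)$. It starts in cell $b$ and ends in cell $b'$. With $\theta_a=\theta_j/2$ we have shown that
$$\sum_ap_a=(1+O(n^{-2}))\,p,\qquad p_a(x,y)=\theta_ap_{bb'}u_a(x)v_a(y),$$
where $u_a=(1+O(\varepsilon))\mathbf 1_{E_b}$ and $v_a=(1+O(\varepsilon))\mathbf 1_{E_{b'}}$. Put $q_a=\theta_ap_{bb'}\pi(E_{b'})$, so that $q_a\ge n^{-o(1)}$.

Given the trajectory, label each transition $t\to t+1$, $t\in\mathbb Z_n$, independently with probabilities proportional to $p_a(X_t,X_{t+1})$. Compare this joint law with the *cyclic law*, whose density is proportional to $\prod_{t\in\mathbb Z_n}p_{a_t}(X_t,X_{t+1})$. Since $p$ is bounded above and below, each law has bounded density with respect to the other. Convergence in probability and tightness are thus the same under both. We work under the cyclic law.

**Classes and types.** Let $n_0=\lfloor n/(L+\frac12)\rfloor$. Independently of the data, cut $\mathbb Z_n$ uniformly at random into $n_0$ arcs of lengths $L$ or $L+1$. About half of the arcs are long. The *layer* of the transition $t\to t+1$ is the position of $t$ in its arc, and its *class* is the pair (layer, label). There are $D=n^{o(1)}$ classes.

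The *type* of a time is the pair of its incoming and outgoing classes. Let $N=(N_{\alpha\beta})$ count the types. Let $n_\alpha$ be the size of class $\alpha$, let $n_*=\min_\alpha n_\alpha$, and let $n(b)$ count the visits to $E_b$. With probability tending to one,
$$n_*\ge n^{1-o(1)},\qquad n(b)=(1+O(\varepsilon))n\pi(E_b),\qquad\sum_{\beta\text{ with label }a}\frac{N_{\alpha\beta}}{n_\alpha}=(1+O(\varepsilon))q_a \tag{6}$$
whenever $a$ starts where $\alpha$ ends. Indeed, under the original law a label $a'$ starting in $b$ is followed by a compatible label $a$ with joint probability $(1+O(\varepsilon))\pi(E_b)q_{a'}q_a$, except next to the closing transition. Given the arcs, each count has variance $O(n)$ by Doeblin's condition. Chebyshev's inequality and a union bound over $n^{o(1)}$ counts give (6).

**Forgetting the order.** Rename the times $1,\dots,n-1$ uniformly at random. Let $x_i$ and $\tau_i$ be the state and type named $i$, and let $\sigma(i)$ be the name of its successor. Now $\Pi_{ij}=\mathbf 1\{\sigma(i)=j\}$, and $W$ is a function of $x=(x_i)$ alone. By rotation invariance, $(x,\tau,\sigma)$ has the same law as if all $n$ times had been renamed. Let $S_\alpha$ and $T_\alpha$ be the sets of sources and targets of class $\alpha$. The cyclic density depends only on $(x,\tau)$, which gives two facts.

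**(F1)** Given $N$, the pairs $(\tau_i,x_i)$ are distributed as i.i.d. pairs conditioned to have type counts $N$. In this *i.i.d. model* a type $\tau$ has probability $N_\tau/n$. Given $\tau$, the state has $\pi$-density $(1+O(\varepsilon))/\pi(E_b)$ on the cell $E_b$ determined by $\tau$.

**(F2)** Given $(x,\tau)$, the permutation $\sigma$ is uniform among the $n$-cycles with $\sigma(S_\alpha)=T_\alpha$ for all $\alpha$.

Let $U,V$ be the $n\times D$ isometries with columns $\mathbf 1_{S_\alpha}/\sqrt{n_\alpha}$ and $\mathbf 1_{T_\alpha}/\sqrt{n_\alpha}$. Put $Q=UV^\top$, and note that $\Pi V=U$. Let $b(i)$ be the cell of $x_i$, and let $P$ be the orthogonal projection onto vectors that are constant on cells.

Define $\mathcal G$ as the event that (6) holds and
$$\|W\|\le C_0,\qquad\|PWP-P\|\le\varepsilon,\qquad\max_b\frac1n\sum_jp_{b\,b(j)}h_j\le\rho^2+C\varepsilon .$$
It depends only on $(x,N)$. By (CD) and (DF), $\mathbb P(\mathcal G^c)\le\mathbb P(\|W\|>C_0)+o(1)$. Until the end of Appendix C we work on $\mathcal G$, and $\mathbb E$ is conditional on $(x,N)$.

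Let $\widetilde{\mathbb E}$ denote expectation, for fixed $(x,\tau)$, when the restrictions $\sigma:S_\alpha\to T_\alpha$ are independent uniform bijections. We use a classical fact [19]. The permutation representation of a symmetric group is the sum of the trivial and standard representations. The nonzero exterior powers of the standard one are irreducible and pairwise inequivalent.

**Lemma 1.** *If $Z$ is a product of at most $2K$ entries of $\Pi$, then $\mathbb E[Z\mid x,\tau]=(1+O(e^{-L/C}))\widetilde{\mathbb E}Z$.*

*Proof.* Every cycle of $\sigma$ passes through layer 1. So $\sigma$ is a single cycle exactly when its return map to the $n_0$ sources of layer 1 is. The matrix of this map is $\mathcal R=\Pi_1\cdots\Pi_L\Pi'$. Here $\Pi_l$ is the block of $\Pi$ in layer $l$, and $\Pi'$ is the block in layer $L+1$, completed by the identity. The number
$$\det\big(I-\mathcal R(I-\mathbf 1\mathbf 1^\top/n_0)\big)$$
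equals $n_0$ for a single cycle and $0$ otherwise.

By Cauchy–Binet, this determinant is linear in $(\Lambda^k\Pi_l)_{k\ge0}$ for each $l$. Nontrivial irreducible representations average to zero, so $\widetilde{\mathbb E}\Lambda^k\Pi_l=\Lambda^kQ_l$, where $Q_l$ is the corresponding block of $Q$. Averaging over the layers $l\le L$ that do not occur in $Z$ thus replaces each such $\Pi_l$ by $Q_l$.

By (6) and the bounds on $p$, any two rows of $Q_lQ_{l+1}Q_{l+2}$ agree entrywise up to a factor $C$. The new doubly stochastic product therefore contains at least $L/3-2K-1$ disjoint factors with Dobrushin coefficient at most $1-1/C$. Hence the averaged determinant is $1+O(e^{-L/C})$, uniformly in the remaining layers. By (F2), it remains to divide by the same estimate for $Z=1$. ∎

Consequently, the two expectations differ by $O(e^{-L/C})$ on any polynomial in $\Pi$ of degree at most $2K$ whose coefficients have absolute sum $n^{O(K)}$. This error is negligible everywhere below.

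**Lemma 2.** *Let $\bar Q_{ij}=(1+C\varepsilon)p_{b(i)b(j)}/n$, with $C$ large enough. For $k\le K$, distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$,*
$$\mathbb E\prod_lQ_{i_lj_l}\le\prod_l\bar Q_{i_lj_l},\qquad\mathbb E\prod_l\Pi_{i_lj_l}\le2\prod_l\bar Q_{i_lj_l}.$$

*Proof.* Condition also on the types of at most $2K$ points. By (F1), swapping the types of two other points $i,i'$ in one cell $E_b$ changes the probability of a configuration by a factor $1+O(\varepsilon)$. Averaging over $i'$ shows that $i$ has type $\tau$ with probability at most $(1+C\varepsilon)N_\tau/n(b)$.

If the edges $i_l\to j_l$ contain a cycle, the first product vanishes, because layers advance along edges and $k<L$. Otherwise the edges form disjoint paths. Reveal the types of their vertices one at a time. A path through cells $b_0,\dots,b_v$ contributes a factor of at most
$$(1+C\varepsilon)^{v+1}\sum_{\alpha_1,\dots,\alpha_v}\frac{n_{\alpha_1}}{n(b_0)}\prod_{l<v}\frac{N_{\alpha_l\alpha_{l+1}}}{n_{\alpha_l}}\prod_{l=1}^v\frac1{n(b_l)},$$
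where $\alpha_l$ runs over the classes from $b_{l-1}$ to $b_l$. By (6), summing over $\alpha_v,\dots,\alpha_1$ in turn gives the factors $(1+O(\varepsilon))p_{b_{l-1}b_l}\pi(E_{b_l})$. This proves the first bound. The second follows from Lemma 1 and $\widetilde{\mathbb E}\prod_l\Pi_{i_lj_l}\le(1-K/n_*)^{-K}\prod_lQ_{i_lj_l}$. ∎

On $\mathcal G$ we have
$$1/C\le n\bar Q_{ij}\le C,\qquad\sum_j\bar Q_{ij}h_j\le\rho_0^2:=\rho^2+C\varepsilon . \tag{7}$$
We take $\varepsilon$ so small that $\rho_0<\rho_1$.

## B The Noise Factor

### B.1 Determinant and Adjugate

Define scalars $e_k$ and matrices $Y_k$ by
$$\det(I-zM_0)=\sum_{k\ge0}e_kz^k,\qquad\operatorname{adj}(I-zM_0)=\det(I-zM_0)I+\sum_{k\ge1}Y_kz^k .$$

**Lemma 3.** *For $1\le k\le K$ and real unit vectors $u,v$ depending only on $(x,\tau)$,*
$$\mathbb Ee_k^2\le C_\varepsilon\rho_1^{2k},\qquad\mathbb E(u^\top Y_kv)^2\le n^{-1+o(1)}\rho_1^{2k}.$$

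*Proof.* Let $\mathcal I,\mathcal J$ range over the $k$-subsets of $[n]$. The minor $\det(\Pi-Q)_{\mathcal{IJ}}$ vanishes unless $|\mathcal I\cap S_\alpha|=|\mathcal J\cap T_\alpha|=:k_\alpha$ for all $\alpha$. In fixed orthonormal bases, the block of $\Lambda^k(\Pi-Q)$ with given $(k_\alpha)$ is the representation $\bigotimes_\alpha\Lambda^{k_\alpha}(\mathrm{standard})$, padded with zeros. These representations are irreducible and inequivalent, of dimension $\prod_\alpha\binom{n_\alpha-1}{k_\alpha}$.

On the same block, the permanent is $\operatorname{per}Q_{\mathcal{IJ}}=\prod_\alpha k_\alpha!/n_\alpha^{k_\alpha}$. Since $K^2=o(n_*)$, Schur orthogonality gives, for any array $T$,
$$\widetilde{\mathbb E}\Big|\sum_{\mathcal I,\mathcal J}\det(\Pi-Q)_{\mathcal{IJ}}\,T_{\mathcal{JI}}\Big|^2\le2\sum_{\mathcal I,\mathcal J}T_{\mathcal{JI}}^2\operatorname{per}Q_{\mathcal{IJ}}. \tag{8}$$

Next we claim that
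$$\sum_{\mathcal I,\mathcal J}(\det W_{\mathcal{JI}})^2\operatorname{per}\bar Q_{\mathcal{IJ}}\le(k+1)^m\rho_0^{2k}. \tag{9}$$
The permanent depends on $\mathcal I$ only through its cell counts, which take at most $(k+1)^m$ values. Fix one value and a representative $\mathcal I_0$. Cauchy–Binet and Hadamard's inequality give $\sum_{\mathcal I}(\det W_{\mathcal{JI}})^2\le\prod_{j\in\mathcal J}h_j$. Moreover,
$$\sum_{\mathcal J}\operatorname{per}\bar Q_{\mathcal I_0\mathcal J}\prod_{j\in\mathcal J}h_j\le\prod_{i\in\mathcal I_0}\sum_j\bar Q_{ij}h_j\le\rho_0^{2k}.$$
This proves (9). Taking $T=\Lambda^kW$ in (8) and using Lemmas 1 and 2 gives the bound on $e_k$.

For $Y_k$, observe that
$$\sum_kz^ku^\top Y_kv=-\partial_s\det\big(I-z(\Pi-Q)(W+sWvu^\top)\big)\big|_{s=0}.$$
So we apply (8) with $T_{\mathcal{JI}}=\sum_{i\in\mathcal I,j\in\mathcal J}\pm(Wv)_ju_i\det W_{\mathcal J'\mathcal I'}$, where $\mathcal I'=\mathcal I\setminus i$ and $\mathcal J'=\mathcal J\setminus j$. Since $Q_{ij}\le1/n_*$,
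$$\operatorname{per}Q_{\mathcal{IJ}}\le\frac{\operatorname{per}Q_{\mathcal I'\mathcal J'}}{n_*}+\frac1{n_*^2}\sum_{i'\in\mathcal I',\,j'\in\mathcal J'}\operatorname{per}Q_{\mathcal I'\setminus i',\,\mathcal J'\setminus j'} .$$
For fixed $\mathcal I',\mathcal J'$, the right side does not depend on $i,j$. By Lemma 2 and (7), its expectation is at most $n^{-1+o(1)}\operatorname{per}\bar Q_{\mathcal I'\mathcal J'}$. Apply Cauchy–Schwarz to the $k^2$ terms of $T_{\mathcal{JI}}$, and use $\sum_{i,j}(Wv)_j^2u_i^2\le C_0^2$ before taking expectations. The bound now follows from (9) with $k-1$ in place of $k$. ∎

### B.2 Loops and Traces

Let $W^{\circ2}$ be the entrywise square of $W$. The nonnegative matrix $\bar QW^{\circ2}$ has rank at most $m$ and row sums at most $\rho_0^2$. Lemma 2 therefore gives
$$\mathbb E\sum_{|\omega|=k}M_\omega^2\le\frac2k\operatorname{tr}\big[(\bar QW^{\circ2})^k\big]\le\frac{2m}k\rho_0^{2k}. \tag{10}$$

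**Graph sums.** We use an expansion of the kind employed in [21]. Consider a sum, over all indices, of a fixed number of factors $\Pi_{i_lj_l}$ multiplied by entries of matrices of bounded norm that depend only on $(x,\tau)$.

To compute $\widetilde{\mathbb E}$, partition the factors into $q$ blocks of coinciding pairs $(i_l,j_l)$, and assign a class to each block. Each assignment carries a probability weight of at most $2n_*^{-q}$, so the assignments have total weight at most $n^{-q+o(1)}$. What remains is a sum over $q$ distinct $i$'s and $q$ distinct $j$'s. Class restrictions can be absorbed into the matrices. By Möbius inversion, this sum is the unrestricted sum over a graph with $2q$ vertices, plus boundedly many unrestricted sums over proper quotient graphs. These quotients never merge an $i$-vertex with a $j$-vertex.

The theorem of Mingo and Speicher [20] bounds the unrestricted sum over a connected graph by $n^{\max(1,\ell/2)}$ times the product of the matrix norms. Here $\ell$ is the number of leaves in the tree of two-edge-connected components. In particular,
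$$\text{a connected graph with }v\ge2\text{ vertices contributes }O\big(n^{\max(1,(v-1)/2)}\big). \tag{11}$$

**Lemma 4.** *For fixed $k$,*
$$\operatorname{tr}M_0^k=\Theta_k+\sum_{|\omega|\text{ divides }k,\ |\omega|<k}|\omega|\,M_\omega^{k/|\omega|}+o_{\mathbb P}(1),\qquad\mathbb E\Theta_k^2\le2mk\rho_0^{2k}+o(1).$$

*Proof.* We have $M_0=\Pi W_0$ with $W_0=(I-VV^\top)W$, and $\|W-W_0\|_{\rm HS}^2\le C_0^2D$. By Lemma 1, any $l\le k$ distinct prescribed edges belong to $\sigma$ with conditional probability at most $2n_*^{-l}$. Telescoping the products gives
$$\mathbb E\sum_{|\omega|=l}\big(M_\omega-(M_0)_\omega\big)^2\le n^{-1+o(1)}.$$
So we may use the loop weights of $M_0$ in place of those of $M$.

Split $\operatorname{tr}M_0^k=\sum_i\prod_{l\in\mathbb Z_k}(W_0)_{\sigma(i_l),i_{l+1}}$ according to the pattern of coincidences among the $i_l$. Expand the second moment of one pattern in graph sums. The graphs are bipartite and have no isolated vertices. By (11), a term is at most $n^{-1/2+o(1)}$ unless its graph has all $2q$ vertices and every component has two vertices.

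In that case each block has a unique successor block, so $i_l=i_{l'}$ implies $i_{l+1}=i_{l'+1}$. The walk then runs around one loop a whole number of times. All other patterns are therefore $o_{\mathbb P}(1)$. Loops traversed at least twice give the displayed sum.

Let $\Theta_k$ be the pattern with all $i_l$ distinct. In the surviving terms of $\widetilde{\mathbb E}\Theta_k^2$, the two loops are disjoint or equal. For disjoint loops the unrestricted sum vanishes, since $\mathbf 1_{T_\alpha}^\top W_0=0$. Equal loops contribute $k^2\widetilde{\mathbb E}\sum_{|\omega|=k}(M_0)_\omega^2$. Lemma 1 and (10) finish the proof. ∎

### B.3 Zeros

Call a loop *heavy* if $|M_\omega|>\rho_2^{|\omega|}$, and set
$$g(z)=\prod_{\omega\text{ heavy}}(1-M_\omega z^{|\omega|}).$$
The zeros of $g$ are the reciprocals of the echoes of modulus above $\rho_2$. By (10),
$$\mathbb E\deg g\le2m\sum_k(\rho_0/\rho_2)^{2k}<\infty . \tag{12}$$
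Also $|M_\omega|\le C_0^{|\omega|}$, so $g$ is a tight sequence of polynomials.

Let $\Gamma$ be a circle or the boundary of a square inside $\{|z|<1/\rho_2\}$. Call $\Gamma$ *admissible*, along a given subsequence, if it avoids the points $1/\mu_j$ and $1/\min_\Gamma|g|=O_{\mathbb P}(1)$.

**Proposition 1.** *Let $\Gamma$ be admissible. With probability tending to one, $I-zM_0$ is invertible on $\Gamma$, and $\det(I-zM_0)$ has as many zeros inside $\Gamma$ as $g$. Moreover,*
$$\sup_{z\in\Gamma}\|V^\top W(I-zM_0)^{-1}U-V^\top WU\|=o_{\mathbb P}(1).$$

*Proof.* Put $f(z)=\sum_{k\le K}e_kz^k$ and $Y(z)=\sum_{k\le K}Y_kz^k$. By Lemma 3, $f$ is tight among analytic functions on $|z|<1/\rho_1$. Write $-\log(f/g)=\sum_kc_kz^k/k$ near zero. For fixed $k$, Lemma 4 gives
$$c_k=\Theta_k-k\sum_{\omega\text{ heavy},\,|\omega|=k}M_\omega+\sum_{\substack{\omega\text{ not heavy}\\|\omega|\text{ divides }k,\ |\omega|<k}}|\omega|M_\omega^{k/|\omega|}+o_{\mathbb P}(1).$$
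In the first sum, $|M_\omega|\le M_\omega^2\rho_2^{-k}$. In the second, $|M_\omega|^{k/|\omega|}\le M_\omega^2\rho_2^{k-2|\omega|}$. By (10), the three main terms have expected absolute value at most $C_\varepsilon k\rho_2^k$.

By Fatou's lemma, the same bound holds for $c_k$ in any subsequential limit $(f_\infty,g_\infty)$ in law. So, almost surely, $f_\infty/g_\infty$ is the exponential of an analytic function on $|z|<1/\rho_2$. It follows that $1/\min_\Gamma|f|=O_{\mathbb P}(1)$. By Hurwitz's theorem, $f$ and $g$ have equally many zeros inside $\Gamma$ with probability tending to one.

It remains to undo the truncation. By Lemma 3, with probability tending to one, $\|Y(z)\|\le n$ for all $|z|\le1/\rho_2$, and $\rho_2^{-K}\|e_KI+Y_K\|\le n^{-10}$. Truncating the adjugate identity and Jacobi's formula for the derivative of a determinant gives
$$(I-zM_0)(fI+Y)=fI-z^{K+1}M_0(e_KI+Y_K)=fI+O(n^{-10}),$$
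$$f'=-\operatorname{tr}[M_0(fI+Y)]+O(n^{-9}).$$
Hence $(I-zM_0)^{-1}=I+Y/f+O_{\mathbb P}(n^{-8})$ uniformly on $\Gamma$. The logarithmic derivative of $\det(I-zM_0)$ is then $f'/f+o_{\mathbb P}(1)$ on $\Gamma$, and the argument principle gives the zero count.

Finally, by Lemma 3, each of the $D^2=n^{o(1)}$ entries of $V^\top WY(z)U$ has expected supremum at most $n^{-1/2+o(1)}$ on $\Gamma$. ∎

## C The Signal Factor

Let $\Delta$ be the diagonal matrix obtained by averaging the diagonal of $W$ over each cell. It commutes with $P$. Put $W'=P+\Delta(I-P)$.

**Lemma 5.** *With probability tending to one, $\|V^\top WU-V^\top W'U\|\le C\varepsilon$.*

*Proof.* Work first in the i.i.d. model of (F1), conditionally on $x$. The types are independent, and $\tau_i$ equals a compatible type $\tau$ with probability $(1+O(\varepsilon))N_\tau/n(b(i))$.

Let $v=\mathbf 1_{T_\alpha}$ and $u=\mathbf 1_{S_\beta}$. Changing $\tau_i$ changes $v^\top Wu$ by at most $|(Wu)_i|+|(W^\top v)_i|+|W_{ii}|$. In every configuration, the squares of these bounds sum to at most $9C_0^2n$. By [22, Theorem 6.7], such a function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(18C_0^2n)}$. Take $t=n^{0.6}$.

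The type counts equal $N$ with probability at least $(n+1)^{-D^2}=e^{-n^{o(1)}}$, since $N$ is their mode. So the concentration survives conditioning on the counts. Thus $V^\top WU$ is within $n^{-0.4+o(1)}$ of its conditional mean in the i.i.d. model.

The means of $U$ and $V$ agree entrywise, up to factors $1+O(\varepsilon)$, with the nonnegative matrices $PU$ and $PV$. They therefore agree with them up to $O(\varepsilon)$ in norm. So the off-diagonal part of $W$ contributes
$$V^\top P(W-\operatorname{diag}W)PU+O(\varepsilon)=V^\top(P-\Delta P)U+O(\varepsilon).$$
The diagonal part contributes $V^\top\Delta U$, with an error bounded entrywise by $C\varepsilon V^\top U$. Adding the two proves the lemma. ∎

**Proposition 2.** *Let $\Gamma$ avoid the points $1/\mu_j$, and let $\varepsilon$ be small enough. With probability tending to one, $\|(I-zV^\top WU)^{-1}\|\le C$ on $\Gamma$, and $\det(I-zV^\top WU)$ has as many zeros inside $\Gamma$ as there are points $1/\mu_j$.*

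*Proof.* By Rouché's theorem for operators, both properties are stable under perturbations that are small relative to the resolvent bound. They also pass from $AB$ to $BA$ for bounded $A,B$. By Lemma 5, it suffices to prove them, with constants independent of $\varepsilon$, for
$$QW'=F_1+F_2,\qquad F_1=QP=\Pi P,\qquad F_2=Q\Delta(I-P).$$
Here $QP=\Pi P$ because each $T_\alpha$ lies in one cell.

The matrix $P\Pi P$ acts on cell-constant vectors as the empirical transition matrix between cells. By (6), its entries are $(1+O(\varepsilon))p_{bb'}\pi(E_{b'})$, and the normalized Euclidean norm of a step function is within a factor $1+O(\varepsilon)$ of its $L^2_\pi$ norm. The corresponding step-kernel operator is within $O(\varepsilon)$ of $A_\pi$. Hence both properties hold for $F_1$.

Next we show that
$$\|F_2F_1\|\le C\varepsilon. \tag{13}$$
Let $v$ be constant on cells. Each entry of $F_2F_1v$ is an entry of $\Delta$ times the difference between two averages of $\Pi v$: one over a set $T_\alpha$, the other over the cell $E_b$ containing it. By (6), both averages have the form $\sum_{b'}(1+O(\varepsilon))p_{bb'}\pi(E_{b'})v_{b'}$. Their difference is at most $C\varepsilon\|v\|/\sqrt n$, which proves (13).

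The Cauchy–Schwarz inequality along paths gives, entrywise,
$$|(Q\Delta)^kv|^2\le\big((Q\Delta^2)^k\mathbf 1\big)\big(Q^k|v|^2\big).$$
On each cell, $\Delta^2$ is at most the average of the $h_j$. Write $\Delta_\beta$ for the value of $\Delta$ on $T_\beta$. By (6) and (7),
$$\sum_\beta\frac{N_{\alpha\beta}}{n_\alpha}\Delta_\beta^2\le(1+C\varepsilon)\rho_0^2\le\rho_1^2$$
for small $\varepsilon$. Thus $(Q\Delta^2)^k\mathbf 1\le C_0^2\rho_1^{2k-2}$. Since $Q$ is doubly stochastic, $\|(Q\Delta)^k\|\le C_0\rho_1^{k-1}$.

By (13), $(I-zF_2)(I-zF_1\Delta)=I-zQ\Delta+O(\varepsilon)$. So $I-zF_2$ has a bounded inverse on the whole disc $|z|\le1/\rho_2$. By (13) again,
$$I-zQW'=(I-zF_2)(I-zF_1)+O(\varepsilon),$$
which transfers both properties from $F_1$ to $QW'$. ∎

## D Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Choose $\rho_2>\rho$ so that $\psi$ vanishes near $\{|\lambda|\le\rho_2\}$. All estimated eigenvalues and echoes are bounded by $\|W\|$, so we may assume that $\psi$ has compact support.

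The polynomial $g$ does not depend on $\varepsilon$. It is tight by (12) and (BW), which also proves the $O_{\mathbb P}(1)$ bound on the echoes. Pass to a subsequence along which $g$ converges in law. All but countably many centred circles, horizontal lines and vertical lines then almost surely avoid the limiting zeros and the points $1/\mu_j$.

Fix an admissible $\Gamma$, then $C_0$, then a small $\varepsilon$. By Propositions 1 and 2, the winding number of the second factor in (3) along $\Gamma$ is that of $\det(I-zV^\top WU)$. So, outside an event of probability $\mathbb P(\|W\|>C_0)+o(1)$, the counts inside $\Gamma$ satisfy
$$\#\{\text{zeros of }\det(I-zM)\}=\#\{\text{zeros of }g\}+\#\{1/\mu_j\}.$$
Letting $C_0\to\infty$, this holds with probability tending to one.

Apply it to an admissible circle surrounding $\{1/\lambda:\lambda\in\operatorname{supp}\psi\}$. This shows that the total counts are $O_{\mathbb P}(1)$. Then apply it to a fine admissible grid of squares covering that set. Uniform continuity gives (4) along the subsequence. Every subsequence has such a further subsequence, so (4) follows.

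The second condition in (5) rules out heavy loops directly. For the first, note that the weight of every loop contains an off-diagonal entry of $W$, because $\sigma$ has no short cycles. Lemma 2 then gives, on $\mathcal G$,
$$\mathbb E\sum_{|\omega|=k}M_\omega^4\le\frac{C^k}n\sum_{s\ne t}W_{ts}^4 .$$
This excludes heavy loops of each fixed length. The tail of the series (12) excludes long ones. ∎

**Proof of Corollary 1.** Consider first the closed versions, for which $0\preceq W\preceq I$. In cases (a) and (b), $\operatorname{tr}W\le r=o(n)$. In case (c), let $C_\pi=\mathbb E\,\phi(X_1)\otimes\phi(X_1)$. Jensen's inequality and dominated convergence give
$$\mathbb E\operatorname{tr}W\le\operatorname{tr}\big[C_\pi(C_\pi+\gamma)^{-1}\big]=o(1/\gamma)=o(n).$$
Hence (DF) holds with $\rho=0$, and so does the first condition in (5).

Let $\mathbf f$ be the vector of values of a function $f$ along the trajectory. In case (a), $W\mathbf f=\mathbf f$ for $f$ in the span of the dictionary. In cases (b) and (c), for $f\in\mathcal H$,
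$$\mathbf f^\top(I-W)\mathbf f\le(\lambda_{r+1}+n\gamma)\|f\|_{\mathcal H}^2=o(n),$$
since $\lambda_{r+1}\le\operatorname{tr}\Sigma/r$ (this term is absent for KRR). Approximate a box indicator by such an $f$ and use $\|(I-W)^{1/2}\|\le1$. This gives $\|(I-W)^{1/2}\mathbf 1_E\|^2=o_{\mathbb P}(n)$, and (CD) follows. This step did not use $r=o(n)$.

For the usual versions, the same arguments apply to the upper left block of $W$. It remains to show that the last row has $h_n=O_{\mathbb P}(1)$. Let $\ell$ be the $(n,n)$ entry of the closed weight matrix, taken with $\gamma=0$ in cases (a) and (b). Rotation invariance of the cyclic law and the trace bounds give $\ell=o_{\mathbb P}(1)$. We claim that $h_n\le\ell/(1-\ell)$ when $\ell<1$.

In case (c), $h_n\le\langle\phi(X_n),(\Sigma+n\gamma)^{-1}\phi(X_n)\rangle=\ell/(1-\ell)$ by the Sherman–Morrison formula. In the other cases, let $\Sigma'=\Sigma+\phi(X_n)\otimes\phi(X_n)$ and $r'=\min(r,\operatorname{rank}\Sigma')$. Let $d(\cdot)$ be the product of the $r'$ largest eigenvalues, which is the largest determinant of an $r'$-dimensional compression. Compressing each operator to the leading eigenspace of the other gives
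$$d(\Sigma)\ge(1-\ell)\,d(\Sigma'),\qquad d(\Sigma')\ge(1+h_n)\,d(\Sigma).$$
The claim follows, and Theorem 1 applies with $\rho=0$ and no echoes. ∎

## E Proof of Theorem 2

### E.1 Freeness

Use the construction of Appendix A with any small $\varepsilon$. Only (6) and Lemma 1 are needed. Let $H=W-\operatorname{diag}W$, and let $k_1,\dots,k_l$ be nonzero integers. Expand
$$\widetilde{\mathbb E}\,\big|\operatorname{tr}(\Pi^{k_1}H\cdots\Pi^{k_l}H)\big|^2$$
in graph sums, joining consecutive factors within a power by identity matrices. An identity edge joins an $i$-vertex to a $j$-vertex, so it is never a self-loop. A one-vertex component therefore carries a diagonal entry of $H$ and vanishes. By (11), any other component with $v$ vertices contributes $O(n^{v/2})$. The expectation is thus at most $n^{o(1)}$.

By (FL), $\|H-(W-cI)\|_{\rm HS}^2=o_{\mathbb P}(n)$. So the normalized traces of alternating words in nonzero powers of $\Pi$ and in $W-cI$ tend to zero. Hence $(\Pi,W)$ converges in $*$-moments, in probability, to a Haar unitary $u$ and a projection $e$ of trace $c$ that are free.

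By Haagerup and Larsen [23, Theorem 4.4], the Brown measure of $ue$ is radial, and gives mass $y\in(1-c,1]$ to the disc of radius $S(y-1)^{-1/2}$. Here $S(w)=(1+w)/(c+w)$ is the $S$-transform of $e$. The disc of radius $t\le\sqrt c$ thus has mass $(1-c)/(1-t^2)$. Removing the atom at zero and normalizing shows that $eue$ has Brown measure $\nu_c$ in the compressed algebra.

Put $B=\Pi-\lambda$. Write $B_F$ for its compression to a real subspace $F$, and $F_*$ for the range of $W$. The singular value distribution of $B_{F_*}$ converges to that of $eue-\lambda e$. The logarithmic integral of this limit is $\mathcal U_c(\lambda)/c$, where
$$\mathcal U_c(\lambda)=c\int\log|\lambda-\zeta|\,\nu_c(d\zeta).$$
The support of a Brown measure lies in the spectrum. So for $|\lambda|\le\sqrt c$, zero belongs to the support of the limiting singular value law. This proves (a). Upper semicontinuity also gives
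$$n^{-1}\log|\det B_{F_*}|\le\mathcal U_c(\lambda)+o_{\mathbb P}(1). \tag{14}$$
For $|\lambda|>1$ the singular values are bounded below, so (14) holds with equality.

### E.2 The Lower Bound

Draw $\lambda$ independently and uniformly from a centred disc of radius less than one. Then $\|B\|\le2$ and $\|B^{-1}\|\le C$.

Fix a small $\delta<\delta_0$ and remove $j=\lfloor\delta n\rfloor$ white-noise features. Let $F_0$ be the span of the value vectors of the other features. Given $F_0$, the space $F_*\ominus F_0$ is a uniform $j$-dimensional subspace of $F_0^\perp$. If $W^0$ projects onto $F_0$, then in mean square over $t$,
$$W_{tt}=W^0_{tt}+\frac{j}{\dim F_0^\perp}(1-W^0_{tt})+o_{\mathbb P}(1).$$
So $W^0$ satisfies (FL) with $c-\delta$ in place of $c$, and Section E.1 applies to it.

**Pivots.** Let $F\supset F_0$ have dimension at most $\dim F_0+j$, with $B_F$ invertible. Let $B'=((B^{-1})_{F^\perp})^{-1}$ be the Schur complement. Block inversion gives
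$$\det B_{F\oplus F'}=\det B_F\det B'_{F'},\qquad\|B'\|\ge1/C,\qquad\|B_F^{-1}\|\le C\|B'\|.$$
Write $\operatorname{Sym}A=(A+A^\top)/2$. We need two facts.

*(i) Some real $F'\subset F^\perp$ of dimension one or two has $|\det B'_{F'}|\ge\|B_F^{-1}\|/C$.* We pivot as in [24]. A suitable real line gives at least $\|\operatorname{Sym}B'\|/2$, which suffices if $\|\operatorname{Sym}B'\|\ge\|B'\|/10$. Otherwise, the antisymmetric part of $B'$ has an entry of modulus at least $0.45\|B'\|$ on a real orthonormal pair. That pair gives a determinant of modulus at least $0.19\|B'\|^2$.

*(ii) With probability tending to one, for every such $F$, some real line $F'\subset F^\perp$ has $|\det B'_{F'}|\ge1/C$.* Since $B^{-1}=\sum_{k\ge0}\lambda^k\Pi^{-k-1}$, freeness gives
$$n^{-1}\|\operatorname{Sym}(B^{-1})_{F_0^\perp}\|_{\rm HS}^2\ge(1-c)^2/2-o_{\mathbb P}(1).$$
Passing to $F^\perp$ lowers the left side by at most $C\delta$. For small $\delta$, the matrix $\operatorname{Sym}(B'^{-1})=B'^{-1}(\operatorname{Sym}B')(B'^{-1})^\top$ therefore has norm at least $1/C$. So does $\operatorname{Sym}B'$.

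**A good extension exists.** Starting from $F_0$, apply (i) repeatedly to obtain $F_0\subset F_1\subset\dots\subset F_{\lfloor j/2\rfloor}$. Since $\lambda$ has a bounded density, $\log|\det B_{F_0}|\ge-O_{\mathbb P}(n)$. All these determinants have modulus at most $2^n$, so
$$\sum_{i<\lfloor j/2\rfloor}\log(2\|B_{F_i}^{-1}\|)=O_{\mathbb P}(n).$$
The terms are nonnegative and the harmonic series diverges. Hence, given $\eta>0$, there is $\delta_1>0$ such that, with probability at least $1-\eta$, some $i\in[\delta_1n,j/2)$ satisfies $i\log(2\|B_{F_i}^{-1}\|)\le\eta n$.

The largest $\dim F_0-i$ singular values of $B_{F_i}$ dominate those of $B_{F_0}$. The remaining ones, at most $3i$ in number, contribute at least $-3\eta n$ to the log-determinant. Because at least $\delta_1n$ of the smallest singular values of $B_{F_0}$ have been discarded, weak convergence of its singular value distribution yields
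$$n^{-1}\log|\det B_{F_i}|\ge\mathcal U_{c-\delta}(\lambda)-C\delta-3\eta-o_{\mathbb P}(1).$$
Extend $F_i$ to dimension $\dim F_0+j$ using (ii). Since $\eta$ was arbitrary,
$$\max_{F\supset F_0,\ \dim F=\dim F_0+j}n^{-1}\log|\det B_F|\ge\mathcal U_{c-\delta}(\lambda)-C\delta-o_{\mathbb P}(1). \tag{15}$$

**A random extension is almost as good.** Let $B'$ now be the Schur complement for $F_0$. Consider $\chi(F')=\det B'_{F'}$ on the Grassmannian of $j$-dimensional subspaces of $F_0^\perp$. It is a quadratic form in the Plücker coordinates, so it lies in a rotation-invariant function space of dimension at most $\binom nj^2$. The reproducing kernel of that space is constant on the diagonal. Therefore $\max|\chi|\le\binom nj\|\chi\|_{L^2}$.

Let $G$ have $j$ independent standard Gaussian columns in $F_0^\perp$. Then
$$Z:=\det(G^\top B'G)=\chi(\operatorname{span}G)\det(G^\top G),$$
and the two factors are independent. The Carbery–Wright inequality [25] states that a nonzero Gaussian polynomial $q$ of degree at most four satisfies $\mathbb P(|q|\le t\,\mathbb E|q|)\le Ct^{1/4}$. Thus $\mathbb E\log|q|\ge\log\mathbb E|q|-C$.

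The polynomial $|Z|^2$ has degree four in each column. Applying the inequality to its successive conditional expectations gives $\mathbb E\log|Z|\ge\log\|Z\|_{L^2}-Cj$. By independence and Jensen's inequality,
$$\mathbb E\log|\chi|\ge\log\|\chi\|_{L^2}-Cj\ge\log\max|\chi|-Cj\log(en/j).$$
Together with (15), this gives
$$\mathbb E\big[n^{-1}\log|\det B_{F_*}|\ \big|\ F_0,\lambda\big]\ge\mathcal U_{c-\delta}(\lambda)-C\delta\log(e/\delta)-o_{\mathbb P}(1).$$

The variable inside the expectation is at most $\log2$ and satisfies (14). Letting $\delta\to0$ shows that it converges in probability to $\mathcal U_c(\lambda)$.

The logarithmic potentials of the empirical eigenvalue distributions are uniformly bounded in $L^2_{\rm loc}(\mathbb C)$. They therefore converge in $L^1_{\rm loc}$, in probability, to the potential of $\nu_c$. Taking Laplacians proves (b). ∎
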